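# Optimal Word Embeddings from Sparse, Misspecified and Corrupted Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) of word-context probabilities recovers the emission parameters of the hidden Markov model behind Brown clustering, provided that the probabilities are exact and the model is true. We remove both conditions. CCA with a cap on the length of each word vector recovers the same parameters in polynomial time from one finite text, even if the source only approximately fits the model and an adversary rewrites part of the text. The error bound has no logarithmic loss and does not depend on individual word frequencies. A lower bound matches it up to an absolute constant. We also determine how stable element-wise power transformations are under misspecification, and find that the square root is the most stable.

## 1 Introduction

One way to justify a word embedding method is to show that it estimates the parameters of a language model. Stratos et al. (2015) gave such a justification for CCA. Under the model of Brown et al. (1992), the singular vectors of the scaled co-occurrence matrix reveal the word classes, and they continue to do so when every entry is raised to a power. That theorem concerns exact probabilities under a true model. In a corpus, most word pairs never occur, no class model fits exactly, and some of the text is junk. Can the parameters still be recovered, and how accurately? Does a power transformation suffice?

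We answer the first question with a semidefinite variant of CCA. Suppose that the vocabulary has $n$ words, the text has length $N$, and the source mixes in time $\tau$. Suppose that the word-context distribution of the source is within squared Hellinger distance $\varepsilon$ of that of a Brown model, and that a fraction $\eta$ of the tokens is rewritten. If every class has probability at least $1/M$ and the smallest canonical correlation between classes is at least $\gamma$, the squared error of our estimator is at most a constant times

$$\min\left\{1,\; M\left(\frac{\tau n/N+\varepsilon}{\gamma^2}+\frac{\eta}{\gamma}\right)\right\}. \tag{1}$$

This is Theorem 4.1, which also covers hidden Markov models (HMMs) with ambiguous words. Theorem 4.2 shows that no estimator improves on (1). The earlier finite-sample results we know of assume either uncorrupted data or comparable frequencies (Section 6).

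For the second question, we show that the embedding obtained with a power $a\in(0,1)$ responds to misspecification with the sharp exponent $\min(a,1-a)$ (Theorem 5.1). This singles out the square root. On sparse counts, however, a vanishing fraction of corruption defeats even the square root (Proposition 5.1).

## 2 Notation

Let $[n]=\{1,\dots,n\}$. For a matrix $A$, we write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms. The matrix $A^{\langle a\rangle}$ is obtained by raising each nonzero entry to the power $a$. We compare $n\times m$ matrices up to an orthogonal matrix $Q$:

$$d(U,U'):=\min_Q\|U-U'Q\|,\qquad d_F(U,U'):=\min_Q\|U-U'Q\|_F .$$

A *table* is a probability distribution on pairs $(w,c)\in[n]^2$. We set $\mathrm{Hel}^2(P,B):=\sum_{w,c}(\sqrt{P_{w,c}}-\sqrt{B_{w,c}})^2$. This is at most $\|P-B\|_1$ and at most $\mathrm{KL}(P\|B)$, and it does not increase on passing to marginals.

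For functions $f,g:[n]\to\mathbb R^k$, a distribution $p$ on $[n]$, and an $n\times n$ matrix $R$, let

$$\|f\|_p^2:=\mathbf E_p\|f\|^2,\qquad \|f\|_\infty:=\max_w\|f(w)\|,\qquad R[f,g]:=\sum_{w,c}R_{w,c}\langle f(w),g(c)\rangle .$$

The symbols $C$ and $c_0$ denote positive absolute constants whose values may change between occurrences.

## 3 Background in CCA

### 3.1 CCA of a table

Let $B$ be a table with marginals $u,v$. CCA (Hotelling, 1936) of the word and its context reduces to the singular value decomposition (SVD) of

$$\Omega(B)_{w,c}:=\frac{B_{w,c}}{\sqrt{u_wv_c}},$$

where $0/0:=0$. Its singular values are $1=\sigma_1\ge\sigma_2\ge\cdots$. Fix $m<n$, and let $U\Sigma V^\top$ be its rank-$m$ SVD. The *canonical functions* are the rescaled rows $f^*(w):=U_w/\sqrt{u_w}$ and $g^*(c):=V_c/\sqrt{v_c}$, viewed as vectors in $\mathbb R^m$. They satisfy

$$\mathbf E_u[f^*f^{*\top}]=\mathbf E_v[g^*g^{*\top}]=I,\qquad \sum_cB_{w,c}\,g^*(c)=u_w\Sigma f^*(w), \tag{2}$$

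and the last identity also holds with words and contexts exchanged.

We call $B$ **$(\gamma,M)$-regular** if $\sigma_m-\sigma_{m+1}\ge\gamma>0$ and $\|f^*\|_\infty^2,\|g^*\|_\infty^2\le M$. This forces $\gamma\le1$ and $M\ge m$.

### 3.2 Exact recovery under a Brown model

An HMM with $m$ states has the table $B=OJO^\top$. Here $O_{w,h}$ is the probability that state $h$ emits word $w$, and $J$ is the joint distribution of the states of a word and its context. In a Brown model each row of $O$ has at most one nonzero entry, and we then call $B$ a *Brown table*. For such a table,

$$\Omega(B)=O^{\langle1/2\rangle}\,\Omega(J)\,(O^{\langle1/2\rangle})^\top ,$$

and $O^{\langle1/2\rangle}$ has orthonormal columns. Hence a Brown table is $(\gamma,M)$-regular whenever $\sigma_m(\Omega(J))\ge\gamma$ and both marginals of $J$ are at least $1/M$. Neither condition involves $O$.

**Theorem 3.1** (Stratos et al. (2015), Theorem 4.1). *Let $B$ be a Brown table, let $a\ne0$, and suppose that $\Omega(B)^{\langle a\rangle}$ has rank $m$. Its top $m$ left singular vectors form the matrix $O^{\langle a/2\rangle}\mathrm{diag}(s)Q^\top$, where $Q$ is orthogonal and $s$ normalizes the columns.*

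For every $a$, the normalized row of a word in class $h$ is therefore $Qe_h$. These orthonormal class vectors are the embeddings we wish to recover.

The original statement assumes that the transition matrix $T$ has full rank. With two-sided contexts this does not imply the rank condition above. For example, let $S$ be the cyclic shift on three states. Then $T=\frac13\mathbf{1}\mathbf{1}^\top+\frac16(S-S^\top)$ is invertible, but a stationary text with one context word on each side has $J=(T+T^\top)/6$, which has rank one.

## 4 Using capped CCA for parameter estimation

### 4.1 Text near a model

Let the text be $W_{1-\rho},\dots,W_{N+\rho}$, with $\rho$ context words on each side. Let $P_0$ be the empirical distribution of the pairs $(W_t,W_{t+j})$ for $t\in[N]$ and $0<|j|\le\rho$, and let $\bar P:=\mathbf E P_0$.

**Assumption 4.1.** *The observed table $P$ is related to a reference table $B$ as follows.*

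1. *Each $W_t$ is a fixed function of $Z_t$, where $(Z_t)$ is a stationary ergodic Markov chain on a finite set. Its mixing time, to total variation $1/4$, is at most $\tau-2\rho$.*
2. *$\mathrm{Hel}^2(\bar P,B)\le\varepsilon$.*
3. *$\|P-P_0\|_1\le4\eta$. Subject to this, an adversary who has seen the text may choose $P$.*

The first condition allows HMMs and finite-context language models with any number of states. The second constrains only the distribution of pairs. The third holds if at most $\eta N$ tokens are rewritten, because each token belongs to at most $4\rho$ of the $2\rho N$ pairs.

### 4.2 Capped estimation

A few rare words that occur only with each other have canonical correlation 1, so ordinary CCA spends a dimension on them. To do so it must give them very long vectors. The estimator in Figure 1 forbids this.

> **CAPPED-CCA**
>
> **Input:** table $P$ with marginals $p,q$; dimension $m$; bound $M$
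>
> **Output:** matrix $\hat U\in\mathbb R^{n\times m}$ and word vectors $\hat e(w)\in\mathbb R^m$
>
> 1. Find $f,g:[n]\to\mathbb R^{2n}$ that maximize $P[f,g]$ subject to
> $$\mathbf E_p[ff^\top]\preceq I,\qquad \|f\|_p^2\le m,\qquad \|f\|_\infty^2\le2M,$$
> $$\mathbf E_q[gg^\top]\preceq I,\qquad \|g\|_q^2\le m,\qquad \|g\|_\infty^2\le2M.$$
> 2. Let $F$ have rows $\sqrt{p_w}f(w)^\top$, and let $\hat U$ hold its top $m$ left singular vectors.
> 3. Let $\hat e(w)$ be row $w$ of $\hat U$, scaled to unit length if it is nonzero.

Figure 1: CCA with a cap on the length of each word vector.

Step 1 is a semidefinite program in the Gram matrix of the $2n$ vectors, since $\mathbf E_p[ff^\top]\preceq I$ is equivalent to $FF^\top\preceq I$. The feasible set is bounded and has $I/2$ in its interior. An objective value within $1/N$ of the optimum suffices below, so the estimator runs in polynomial time. It does not need to know $\gamma,\tau,\varepsilon$ or $\eta$.

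**Theorem 4.1.** *Let $B$ be any $(\gamma,M)$-regular table, and let Assumption 4.1 hold. For $\beta\in(0,1)$, define*

$$\nu:=\frac{\tau(n+\log(1/\beta))}{N},\qquad \Delta:=M\left(\frac{\nu+\varepsilon}{\gamma^2}+\frac\eta\gamma\right).$$

*If $\Delta\le c_0$, then with probability at least $1-\beta$,*

$$d_F(\hat U,U)^2\le C\Delta .$$

*If the input is $B$ itself and Step 1 is solved exactly, then $d_F(\hat U,U)=0$.*

The proof is in Appendix A. We note three consequences.

**Brown models.** For a Brown table, the theorem gives $\|\hat U-O^{\langle1/2\rangle}Q^\top\|_F^2\le C\Delta$ for some orthogonal $Q$. Applying $\|y\|\cdot\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|$ to each row yields

$$\sum_{h\in[m]}\sum_{w\in[n]}O_{w,h}\,\|\hat e(w)-Qe_h\|^2\le C\Delta .$$

Thus the embeddings of Theorem 3.1 are recovered on most of the mass of every class once $N\gg M\tau n/\gamma^2$, $\varepsilon\ll\gamma^2/M$ and $\eta\ll\gamma/M$.

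**Arbitrary sources.** Take any partition $\mathcal H$ of the vocabulary into $m$ classes. Let $B$ be the Brown table with the same word frequencies and class-pair distribution as $\bar P$. For $(W,W')\sim\bar P$,

$$\mathrm{KL}(\bar P\|B)=I(W;W')-I(\mathcal H(W);\mathcal H(W')).$$

So $\varepsilon$ may be taken to be the mutual information lost by the partition, which is the criterion of Brown et al. (1992) applied to word-context pairs. The theorem then applies to any partition whose table is regular, whether or not it generated the text.

**Ambiguous words.** Consider a stationary HMM in which $O$ and $J$ have rank $m$. Let $\mu(w)\in\mathbb R^m$ be the posterior distribution of the state given the word, and let $\Gamma:=\mathbf E_u[\mu\mu^\top]$. The symmetric matrix $\Omega(B)$ has the same column space as the matrix with rows $\sqrt{u_w}\mu(w)^\top$. Hence $f^*$ and $g^*$ are rotations of $\Gamma^{-1/2}\mu$. The theorem recovers these whitened posteriors, with $\gamma=\sigma_m$ and $M=1/\lambda_{\min}(\Gamma)$.

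### 4.3 Optimality

We always have $d(\hat U,U)\le\min\{2,d_F(\hat U,U)\}$. Integrating Theorem 4.1 over $\beta$ therefore bounds $\mathbf E\,d(\hat U,U)^2$ by $C$ times (1). This is the minimax rate.

**Theorem 4.2.** *Let $\rho=1$, $m\ge3$, $n\ge2m$, $M\ge m$, $0<\gamma\le1/4$, $6\le\tau\le N$ and $\varepsilon,\eta\ge0$. Consider any estimator $\hat U$ that sees the whole corrupted text and knows these parameters. There are a $(\gamma,M)$-regular Brown table, a source, and an adversary rewriting at most $\eta N$ tokens, such that Assumption 4.1 holds and $\mathbf E\,d(\hat U,U)^2$ is at least $c_0$ times (1). For $\tau=6$, the source can itself be a Brown model.*

The proof is in Appendix B.

## 5 Choice of power transformation

We now return to the estimator of Theorem 3.1. Let $U_a(P)$ hold the top $m$ left singular vectors of $\Omega(P)^{\langle a\rangle}$. Under the model, all powers give the same embeddings. Away from the model they differ.

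### 5.1 Stability under misspecification

Set $\gamma_a:=\sigma_m(\Omega(B)^{\langle a\rangle})/n^{1-a}$. For uniform word frequencies, this depends only on $J$ and $a$.

**Theorem 5.1.** *Let $B$ be a Brown table whose marginals are at least $1/(\lambda n)$. Let $0<a<1$ and $\gamma_a>0$. Every table $P$ with $\mathrm{Hel}^2(P,B)\le\varepsilon$ satisfies*

$$d\big(U_a(P),\,O^{\langle a/2\rangle}\mathrm{diag}(s)\big)\le \frac{C(\lambda\varepsilon)^{\min(a,1-a)}}{\gamma_a}.$$

*No larger exponent is valid, even with $m=2$, $\lambda=1$ and a constant depending on $a$. For $a\ge1$, the distance can be at least 1 with $\gamma_a$ fixed and $\varepsilon$ arbitrarily small.*

The proof is in Appendix C. The exponent is largest at $a=1/2$. This supports the square root on different grounds from the variance stabilization argument of Stratos et al. (2015). Under Zipf's law $u_w\propto1/w$, we have $\lambda=O(\log n)$.

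### 5.2 Instability on sparse counts

A sparse empirical table is far from a dense mean in Hellinger distance, so Theorem 5.1 does not protect it.

**Proposition 5.1.** *Take a count matrix with fewer than $k$ nonzero entries in each row and column. Append $m$ disjoint $k\times k$ blocks of ones on new words, and normalize to get a table $P$. For every $0<a<1$, the matrix $U_a(P)$ is zero on all the original words.*

If every word occurs $O(N/n)$ times, we can take $k=O(\rho N/n)$. The appended counts are then a fraction $O(m\rho N/n^2)$ of the total. When $n\ll N\ll n^2$, $\varepsilon=0$ and the other parameters are fixed, this corruption erases the embeddings for every $a\in(0,1)$, while the error of CAPPED-CCA tends to zero.

## 6 Related work

Stratos et al. (2014) prove a finite-sample guarantee for $a=1$ on data drawn from a Brown model, at a sample size that depends on the rarest word. Stratos et al. (2016) use the link between such embeddings and state posteriors to learn anchor HMMs. Zhang and Wang (2020) estimate low-rank Markov chains and their leading subspaces from one trajectory. Their bounds involve logarithmic factors and the extreme stationary probabilities.

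The closest results for arbitrary frequencies are those of Huang et al. (2018) and Jain and Orlitsky (2020). The latter learn any rank-$m$ table to $\ell_1$ error $\alpha$ from $O(nm\alpha^{-2}\log^2(m/\alpha))$ independent, uncorrupted pairs. Their algorithm limits the influence of small sets of rows, as our cap does. Sanders et al. (2020) and Jedra et al. (2023) cluster the states of uncorrupted block Markov models with comparable frequencies.

The closest robust results concern the stochastic block model, in which expected degrees are comparable. The use of Grothendieck's inequality to analyze a semidefinite program on sparse data is due to Guédon and Vershynin (2016). Makarychev et al. (2016) extend it to adversarial edges and to modeling error in KL divergence, and their bounds contain the analogue of our term $\eta/\gamma$. Liu and Moitra (2022), Ding et al. (2025) and Hopkins et al. (2026) sharpen robust recovery in that model. With comparable frequencies, several of these block-model results give exponentially small misclassification rates. Our bound, which is optimal over arbitrary frequencies, does not imply those rates.

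Our program combines the Fantope relaxation and curvature argument of Vu et al. (2013) with a max-norm constraint (Srebro and Shraibman, 2005). The analysis uses a weighted form of Grothendieck's inequality, in which the noise term shrinks with the estimation error. The unweighted form would give $\sqrt{\nu+\varepsilon}/\gamma$ in place of $(\nu+\varepsilon)/\gamma^2$. Finally, the robustness of Hellinger methods goes back to Beran (1977), and Lebret and Collobert (2014) use the Hellinger distance for word embeddings.

## 7 Conclusion

We have shown that the model-based reading of CCA embeddings extends to finite, misspecified and corrupted text once word vectors are capped, and that the resulting rate is minimax optimal. Among power transformations the square root is the most stable, but it is not robust on sparse counts.

Our estimator needs an upper bound $M$ and solves a semidefinite program, and we have not evaluated it on corpora. Choosing $M$ from the data and matching the speed of an SVD are natural next steps. The lower bound for windows wider than $\rho=1$ is also left open.

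## A Proof of Theorem 4.1

Let $R:=P-B$. We say that $P$ is *$(\delta,\zeta)$-close* to $B$ if, for all $k$ and all $\phi,\psi:[n]\to\mathbb R^k$,

$$|R[\phi,\psi]|\le\delta\min\{\|\phi\|_u\|\psi\|_\infty,\ \|\phi\|_\infty\|\psi\|_v\}+\zeta\|\phi\|_\infty\|\psi\|_\infty . \tag{3}$$

We first show that this one condition absorbs all three sources of error. We use two published facts.

*Grothendieck's inequality* (see Pisier, 2012). For every real matrix $A$ and all $\phi,\psi$ with $\|\phi\|_\infty,\|\psi\|_\infty\le1$, we have $|A[\phi,\psi]|\le2\max_{x,y\in\{\pm1\}^n}x^\top Ay$.

*Bernstein's inequality for Markov chains* (Paulin, 2015, Theorem 3.4 with Proposition 3.4). Consider a stationary ergodic finite chain with mixing time at most $\tau\le N$. Let $\xi$ be a function of the state with $|\xi|\le b$ and $\mathbf E\xi^2\le b_2^2$. With probability at least $1-2e^{-z}$, the average of $\xi$ over $N$ steps is within $C(b_2\sqrt{\tau z/N}+b\tau z/N)$ of its mean.

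**Lemma A.1.** *If $N\ge\tau$, then with probability at least $1-\beta$, the table $P$ is $(\delta,\zeta)$-close to $B$ with $\delta^2=C(\nu+\varepsilon)$ and $\zeta=C(\nu+\varepsilon+\eta)$.*

*Proof.* We begin with scalar functions $x,y\in\mathbb R^n$. Let $\bar p$ be the word marginal of $\bar P$.

*Sampling.* The windows $(Z_{t-\rho},\dots,Z_{t+\rho})$ form a stationary chain with mixing time at most $\tau$. The quantity $x^\top P_0y$ is the average over $t\in[N]$ of

$$\xi_t:=\frac{x(W_t)}{2\rho}\sum_{0<|j|\le\rho}y(W_{t+j}).$$

We have $|\xi_t|\le\|x\|_\infty\|y\|_\infty$. By Jensen's inequality, $\mathbf E\xi_t^2\le\sum_{w,c}\bar P_{w,c}x_w^2y_c^2\le\|x\|_{\bar p}^2\|y\|_\infty^2$.

Give $x$ the norm $\sqrt\nu\|x\|_{\bar p}+\nu\|x\|_\infty$, and give $y$ the norm $\|y\|_\infty$. Each unit ball has a $1/4$-net, in its own norm, with at most $9^n$ points. The supremum of the absolute value of a bilinear form over the two balls is at most twice its maximum over the nets. Apply Bernstein's inequality to each pair of net points with $z=n\log81+\log(4/\beta)$. With probability at least $1-\beta/2$, for all $x,y$,

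$$|x^\top(P_0-\bar P)y|\le C(\sqrt\nu\|x\|_{\bar p}+\nu\|x\|_\infty)\|y\|_\infty .$$

Here $\|x\|_{\bar p}\le\|x\|_u+\sqrt\varepsilon\|x\|_\infty$, since $\mathrm{Hel}^2(\bar p,u)\le\varepsilon$.

*Misspecification.* Entrywise, $\bar P-B=2\sqrt B(\sqrt{\bar P}-\sqrt B)+(\sqrt{\bar P}-\sqrt B)^2$. By Cauchy–Schwarz,

$$|x^\top(\bar P-B)y|\le(2\sqrt\varepsilon\|x\|_u+\varepsilon\|x\|_\infty)\|y\|_\infty .$$

*Corruption.* We have $|x^\top(P-P_0)y|\le4\eta\|x\|_\infty\|y\|_\infty$.

Add the three bounds, and repeat the argument with the roles of $x$ and $y$ exchanged. This proves (3) for $k=1$ with probability at least $1-\beta$.

For general $k$, apply Grothendieck's inequality to the matrix with entries $\|\phi(w)\|R_{w,c}\|\psi(c)\|$. It gives $|R[\phi,\psi]|\le2x^\top Ry$ for some $x_w=\pm\|\phi(w)\|$ and $y_c=\pm\|\psi(c)\|$. These scalar functions have the same norms as $\phi$ and $\psi$. □

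The rest of the argument is deterministic. In the next two lemmas, assume (3) and

$$\Lambda:=M(\delta^2/\gamma^2+\zeta/\gamma)\le1/25 .$$

Then $\kappa:=\delta\sqrt M+\zeta M\le\gamma(\sqrt\Lambda+\Lambda)\le\gamma/4$. Taking $\psi\equiv1$ in (3) gives, for every scalar function $x$,

$$|\mathbf E_px-\mathbf E_ux|\le\delta\|x\|_u+\zeta\|x\|_\infty, \tag{4}$$

and likewise for $q$ and $v$. We use this to find a feasible point near the truth.

**Lemma A.2.** *There are invertible matrices $L,L'$ of norm at most $\sqrt2$ such that $f^\circ:=Lf^*$ and $g^\circ:=L'g^*$ have the following properties.*

1. *$\mathbf E_p[f^\circ f^{\circ\top}]=\mathbf E_q[g^\circ g^{\circ\top}]=I$. In particular, $(f^\circ,g^\circ)$ is feasible after padding with zeros.*
2. *$\mathbf E_P[f^\circ g^{\circ\top}]=\mathrm{diag}(\hat\sigma_1,\dots,\hat\sigma_m)$, with every $\hat\sigma_i\ge\sigma_{m+1}+\gamma/2$.*
3. *The matrix $U^\circ$ with rows $\sqrt{p_w}f^\circ(w)^\top$ satisfies $d_F(U^\circ,U)^2\le C\Lambda$.*

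*Proof.* Let $G:=\mathbf E_p[f^*f^{*\top}]$ and $G':=\mathbf E_q[g^*g^{*\top}]$. If $\|K\|_F=1$, the function $x=f^{*\top}Kf^*$ has $\|x\|_\infty\le M$ and $\|x\|_u^2\le M\|Kf^*\|_u^2=M$. So (4) gives $\|G-I\|_F\le\kappa$. The same holds for $G'$.

Applying (3) to unit linear combinations of the coordinates of $f^*$ and $g^*$ gives $\|\mathbf E_P[f^*g^{*\top}]-\Sigma\|\le\kappa$. Every singular value of $G^{-1/2}\mathbf E_P[f^*g^{*\top}]G'^{-1/2}$ is therefore at least

$$\frac{\sigma_m-\kappa}{1+\kappa}\ge\sigma_m-2\kappa\ge\sigma_{m+1}+\gamma/2 .$$

Write the SVD of this matrix as $Q_1\mathrm{diag}(\hat\sigma)Q_2^\top$. Then $L=Q_1^\top G^{-1/2}$ and $L'=Q_2^\top G'^{-1/2}$ have norm at most $\sqrt{4/3}$ and give the first two properties.

For the third, let $h:=\mathrm{Hel}(p,u)$ and $x_w:=(\sqrt{p_w}-\sqrt{u_w})/(\sqrt{p_w}+\sqrt{u_w})$. Then $\mathbf E_px-\mathbf E_ux=h^2$, $\|x\|_u\le h$ and $\|x\|_\infty\le1$. By (4), $h^2\le\delta h+\zeta$, so $h^2\le\delta^2+2\zeta$. The matrix with rows $\sqrt{p_w}f^*(w)^\top$ is within Frobenius distance $\sqrt Mh$ of $U$. Its distance from $U^\circ Q_1^\top$ is $\|G^{1/2}-I\|_F\le\kappa$. Both distances are at most $C\sqrt\Lambda$. □

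Next, we show that every competitive solution lies almost in the span of this point.

**Lemma A.3.** *If $(f,g)$ is feasible and $P[f,g]\ge P[f^\circ,g^\circ]-\zeta M$, then $\|\mathbf E_p[ff^{\circ\top}]\|_F^2\ge m-C\Lambda$.*

*Proof.* Let $A:=\mathbf E_p[ff^{\circ\top}]=F^\top U^\circ$ and $A':=\mathbf E_q[gg^{\circ\top}]$. Feasibility gives $\|A\|,\|A'\|\le1$. The residuals $\phi:=f-Af^\circ$ and $\psi:=g-A'g^\circ$ satisfy

$$\|\phi\|_\infty,\|\psi\|_\infty\le3\sqrt M,\qquad \mathbf E_p[\phi f^{*\top}]=0,\qquad \mathbf E_q[\psi g^{*\top}]=0 .$$

Define

$$t:=2m-\|A\|_F^2-\|A'\|_F^2,\qquad r^2:=\|\phi\|_u^2+\|\psi\|_v^2,\qquad \omega:=\delta\sqrt M\,r+\zeta M .$$

By Pythagoras and feasibility, $\|\phi\|_p^2+\|\psi\|_q^2\le t$. Applying (4) to the functions $\|\phi(\cdot)\|^2$ and $\|\psi(\cdot)\|^2$ gives

$$r^2\le t+C\omega . \tag{5}$$

If $\|K\|\le2$, the function $x=\langle\phi,Kf^*\rangle$ has $\mathbf E_px=0$, $\|x\|_u\le2\sqrt Mr$ and $\|x\|_\infty\le6M$. So (4) gives

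$$|\mathbf E_u\langle\phi,Kf^*\rangle|\le C\omega . \tag{6}$$

We now expand $P[f,g]=P[Af^\circ+\phi,\,A'g^\circ+\psi]$.

*Leading term.* The numbers $1-\frac12(\|Ae_i\|^2+\|A'e_i\|^2)$ are nonnegative and sum to $t/2$. Hence

$$P[Af^\circ,A'g^\circ]=\sum_i\hat\sigma_i\langle Ae_i,A'e_i\rangle\le P[f^\circ,g^\circ]-\left(\sigma_{m+1}+\frac\gamma2\right)\frac t2 .$$

*Cross terms.* By (2), $B[\phi,A'g^\circ]=\mathbf E_u\langle\phi,A'L'\Sigma f^*\rangle$, which is at most $C\omega$ by (6). By (3), $|R[\phi,A'g^\circ]|\le C\omega$. Thus $P[\phi,A'g^\circ]\le C\omega$. Symmetrically, $P[Af^\circ,\psi]\le C\omega$.

*Residual term.* Let $K:=\mathbf E_v[\psi g^{*\top}]\Sigma$. For unit vectors $\alpha,\alpha'$, the function $y=\langle\alpha,\psi\rangle\langle\alpha',g^*\rangle$ has $\mathbf E_qy=0$, $\|y\|_v\le3\sqrt M$ and $\|y\|_\infty\le3M$. So (4) gives $\|K\|\le3\kappa\le1$. Splitting $\Omega(B)$ into $U\Sigma V^\top$ and a remainder of norm $\sigma_{m+1}$, we get

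$$B[\phi,\psi]\le\mathbf E_u\langle\phi,Kf^*\rangle+\sigma_{m+1}\|\phi\|_u\|\psi\|_v .$$

With (3), (5) and (6), this gives $P[\phi,\psi]\le\sigma_{m+1}t/2+C\omega$.

Adding the terms gives $P[f,g]\le P[f^\circ,g^\circ]-\gamma t/4+C\omega$. Since $\zeta M\le\omega$, the hypothesis implies $t\le C\omega/\gamma$. By (5),

$$r^2\le C\omega/\gamma\le C(\sqrt\Lambda\,r+\Lambda).$$

Hence $r^2\le C\Lambda$, and then $t\le C\Lambda$. The claim follows because $\|A'\|_F^2\le m$. □

*Proof of Theorem 4.1.* For small $c_0$, the condition $\Delta\le c_0$ implies $N\ge\tau$. On the event of Lemma A.1 we have $\Lambda\le C\Delta\le1/25$, and we may take $\zeta M\ge1/N$. So Lemma A.3 applies to the output of Step 1.

Let $X:=FF^\top$, so that $0\preceq X\preceq I$ and $\mathrm{tr}X\le m$. Let $\Pi^\circ:=U^\circ U^{\circ\top}$ and $\hat\Pi:=\hat U\hat U^\top$. Then

$$\mathrm{tr}(X\hat\Pi)\ge\mathrm{tr}(X\Pi^\circ)=\|F^\top U^\circ\|_F^2\ge m-C\Lambda .$$

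For either projection $\Pi$, it follows that $\|X-\Pi\|_F^2\le2m-2\,\mathrm{tr}(X\Pi)\le C\Lambda$. If $\theta_i$ are the principal angles between the two ranges, then

$$d_F(\hat U,U^\circ)^2=2\sum_i(1-\cos\theta_i)\le2\sum_i\sin^2\theta_i=\|\hat\Pi-\Pi^\circ\|_F^2\le C\Lambda .$$

Lemma A.2 and the triangle inequality finish the bound. For the exact statement, take $\delta=\zeta=0$. □

## B Proof of Theorem 4.2

We first construct a family of Brown tables. Fix an integer $1\le k\le(n-m)/2$ and a number $0<\theta\le1/(2Mk)$.

Take $k$ pairs of words, each word having probability $\theta$. A vector $z\in\{0,1\}^k$ specifies which word of each pair is in class 1, and the other is in class 2. Each of these two classes has one more word, of probability $1/M-k\theta$. Classes $3,\dots,m$ share the remaining words in a fixed way, and each has probability $(1-2/M)/(m-2)\ge1/M$. The word distribution $u$ does not depend on $z$.

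Let $s_z(w)$ be $1$ on class 1, $-1$ on class 2, and $0$ elsewhere. Form $m-1$ *groups* by merging classes 1 and 2. If $w$ and $c$ lie in the same group $\mathcal G$, set

$$A_z(w,c):=\frac{u_wu_c}{u(\mathcal G)}\big(1+2\gamma s_z(w)s_z(c)\big),$$

and otherwise set $A_z(w,c):=0$. With $b:=3/\tau\le1/2$, define $B_z:=(1-b)A_z+b\,uu^\top$. Both are symmetric Brown tables with marginal $u$. Let $U_z$ hold the top $m$ singular vectors of $\Omega(B_z)$.

**Lemma B.1.** *Each $B_z$ is $(\gamma,M)$-regular. If $z$ and $z'$ differ in $j$ coordinates, then $d(U_z,U_{z'})^2\ge2M\theta j$.*

*Proof.* Let $\Pi$ project onto the span of the restrictions of $\sqrt u$ to the groups. The vector $y_z(w):=s_z(w)\sqrt{Mu_w/2}$ has unit length and is orthogonal to this span. We have

$$\Omega(B_z)=(1-b)(\Pi+2\gamma y_zy_z^\top)+b\sqrt u\sqrt u^\top .$$

So $\sigma_m=2\gamma(1-b)\ge\gamma$, which gives regularity. Also $\langle y_z,y_{z'}\rangle=1-2x$ with $x:=M\theta j\le1/2$. The squared distance from $y_z$ to the range of $U_{z'}$ is then $4x(1-x)\ge2x$. □

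The source for $z$ is a Markov chain on pairs, started from $A_z$. In state $(w,c)$ it emits $w$. It then moves to $(c,w)$ with probability $1-b$, and otherwise restarts from a fresh draw of $A_z$. This chain is stationary and has $\bar P=B_z$. Its mixing time is at most $\lceil(\log4)/b\rceil\le\tau-2$.

When $\tau=6$, we use instead the Brown model itself, which is the stationary chain on words with transitions $B_z(w,c)/u_w$. Each transition law dominates $u/2$, so its mixing time is at most 2.

**Lemma B.2.** *Let $z,z'$ differ in one coordinate. Then $\mathrm{Hel}^2(B_z,B_{z'})\le128\theta\gamma^2$. The laws of the two texts have KL divergence at most $896N\theta\gamma^2/\tau$. The texts can be coupled to differ in at most $16N\theta\gamma$ positions in expectation.*

*Proof.* The tables $A_z$ and $A_{z'}$ differ only at pairs in the merged group with exactly one swapped word. These pairs have mass at most $4\theta$ under $u_wu_c/u(\mathcal G)$, and on them the factors $1\pm2\gamma$ are exchanged. Hence

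$$\mathrm{TV}(A_z,A_{z'})\le8\theta\gamma,\qquad \mathrm{KL}(A_z\|A_{z'})\le\chi^2(A_z\|A_{z'})\le4\theta\,\frac{(4\gamma)^2}{1/2}=128\theta\gamma^2 .$$

By convexity, the total variation and KL bounds hold for $B_z,B_{z'}$ with an extra factor $1-b$. This gives the first claim.

For the chain on pairs, the text is a function of the restart times and the draws. The expected number of draws is $1+(N+1)b\le7N/\tau$, which gives the KL bound. Now use common restart times and couple each draw optimally. Each of the $N+2\le2N$ positions then differs with probability at most $8\theta\gamma$.

For the Brown model with $\tau=6$, the KL divergence is $(N+1)\mathrm{KL}(B_z\|B_{z'})\le128N\theta\gamma^2$. Start the two chains at the same word and couple each step optimally. The disagreement probabilities satisfy $\ell_{t+1}\le\ell_t/2+\mathrm{TV}(B_z,B_{z'})$, so again $\ell_t\le8\theta\gamma$. □

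*Proof of Theorem 4.2.* It suffices to obtain each nonzero term of (1) separately.

*Sampling.* Take $k=\lfloor(n-m)/2\rfloor\ge n/6$ and $\theta=\min\{1/(2Mk),\ \tau/(1792N\gamma^2)\}$. By Pinsker's inequality, the text laws for adjacent $z,z'$ are within total variation $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $z$ has expected Hamming error at least $k/4$ for some $z$.

Let $\hat z$ minimize $d(\hat U,U_{\hat z})$, so that $d(U_{\hat z},U_z)\le2d(\hat U,U_z)$. By Lemma B.1, for some $z$,

$$\mathbf E\,d(\hat U,U_z)^2\ge M\theta k/8\ge c_0\min\{1,M\tau n/(N\gamma^2)\}.$$

*Misspecification.* Take $k=1$ and $\theta=\min\{1/(2M),\ \varepsilon/(128\gamma^2)\}$. The source for $z=0$ satisfies Assumption 4.1 with either $B_0$ or $B_1$ as the reference. For one of them the risk is at least $d(U_0,U_1)^2/4\ge M\theta/2$.

*Corruption.* Take $k=1$ and $\theta=\min\{1/(2M),\ \eta/(32\gamma)\}$. By Markov's inequality, the coupled texts differ in at most $\eta N$ positions with probability at least $1/2$. Under $z=0$, the adversary samples the coupled text and substitutes it whenever the budget allows. Under $z=1$, it does nothing. The estimator receives the same input in both cases with probability at least $1/2$. One of the two risks is therefore at least $d(U_0,U_1)^2/8\ge M\theta/4$. □

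## C Proofs for Section 5

For entrywise nonnegative matrices $X,Y$ and $0<t<1$, Hölder's inequality applied to the bilinear form gives

$$\|X^{\langle t\rangle}\circ Y^{\langle1-t\rangle}\|\le\|X\|^t\|Y\|^{1-t}, \tag{7}$$

where $\circ$ is the entrywise product.

**Lemma C.1.** *In the setting of Theorem 5.1, the matrix with entries $D_{w,c}:=\big|\sqrt{\Omega(P)_{w,c}}-\sqrt{\Omega(B)_{w,c}}\big|$ satisfies $\|D\|_F^2\le6\lambda n\varepsilon$.*

*Proof.* Let $\vartheta_{w,c}:=(u_wv_c/(p_wq_c))^{1/4}$ where $P_{w,c}>0$, and let $\vartheta_{w,c}:=1$ elsewhere. Then

$$D_{w,c}\le\sqrt{\lambda n}\left(\big|\sqrt{P_{w,c}}-\sqrt{B_{w,c}}\big|+\sqrt{P_{w,c}}\,|\vartheta_{w,c}-1|\right).$$

Where $P_{w,c}>0$, the number $\vartheta_{w,c}$ lies between $\sqrt{u_w/p_w}$ and $\sqrt{v_c/q_c}$. Hence

$$\sum_{w,c}P_{w,c}(\vartheta_{w,c}-1)^2\le\mathrm{Hel}^2(p,u)+\mathrm{Hel}^2(q,v)\le2\varepsilon .$$

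The claim follows from $(1+\sqrt2)^2\le6$. □

*Proof of Theorem 5.1.* Let $E:=\Omega(P)^{\langle a\rangle}-\Omega(B)^{\langle a\rangle}$.

If $a\le1/2$, then $|E|\le D^{\langle2a\rangle}$ entrywise. Using (7) with the all-ones matrix gives

$$\|E\|\le\|D\|^{2a}n^{1-2a}\le n^{1-a}(6\lambda\varepsilon)^a .$$

If $a>1/2$ and $x\ge y\ge0$, the mean value theorem gives

$$x^a-y^a\le2x^{a-1/2}(\sqrt x-\sqrt y)\le2(\sqrt x-\sqrt y)^{2-2a}(x+y)^{2a-1}.$$

Since $\|\Omega(P)+\Omega(B)\|\le2$, (7) gives $\|E\|\le4(6\lambda n\varepsilon)^{1-a}$.

Let $\Pi$ project onto the range of $U_a(P)$. Since $\Omega(B)^{\langle a\rangle}$ has rank $m$,

$$\|(I-\Pi)\Omega(B)^{\langle a\rangle}\|\le\sigma_{m+1}(\Omega(P)^{\langle a\rangle})+\|E\|\le2\|E\| .$$

The sine of the largest principal angle between $U_a(P)$ and $U_a(B)$ is thus at most $2\|E\|/(\gamma_an^{1-a})$. The distance $d$ is at most $\sqrt2$ times this sine, and Theorem 3.1 identifies $U_a(B)$. This proves the bound.

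*The exponent cannot exceed $a$.* Let $n=4$, and let $B$ be uniform on $\{1,2\}^2\cup\{3,4\}^2$. Obtain $P$ by moving mass $t/4$ from $(1,1)$ to $(1,3)$, and from $(3,3)$ to $(3,1)$. Then $\mathrm{Hel}^2(P,B)\le t$. By symmetry, the Perron vector of $\Omega(P)^{\langle a\rangle}$ has the form $(x,y,x,y)$, where $(x,y)$ is the top eigenvector of

$$\begin{pmatrix}(1/2-t)^a+t^a&2^{-a}\\2^{-a}&2^{-a}\end{pmatrix}.$$

The diagonal entries differ by $t^a+O(t)$ as $t\to0$. So this singular vector is at distance of order $t^a$ from the range of $U_a(B)$, while $\gamma_a$ is fixed.

*The exponent cannot exceed $1-a$.* Take two classes of equal size with signs $\chi_w=\pm1$, and let $B_{w,c}=(1+b\chi_w\chi_c)/n^2$ with $0<b<1$. Then $\gamma_a=((1+b)^a-(1-b)^a)/2$.

Let $S$ contain $tn$ words, half from each class, where $t<1/2$. Let $P$ equal $1/(tn^2)$ on $S\times S$, equal $B/(1-t)$ on $S^c\times S^c$, and vanish elsewhere. Then $\mathrm{Hel}^2(P,B)\le\|P-B\|_1\le4t$. The nonzero singular values of $\Omega(P)^{\langle a\rangle}/n^{1-a}$ are

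$$t^{1-a},\qquad(1-t)^{1-a}\,\frac{(1+b)^a+(1-b)^a}{2},\qquad(1-t)^{1-a}\gamma_a .$$

The first two belong to the indicators of $S$ and $S^c$. If $\gamma_a<(t/(1-t))^{1-a}$, they are the largest two. Both indicators are orthogonal to $\chi$, which lies in the range of $U_a(B)$, so the distance is at least 1.

For $a<1$, choose $b$ so that $\gamma_a=t^{1-a}/2$ and let $t\to0$. This rules out every exponent above $1-a$. For $a\ge1$, fix $b$ with $\gamma_a<1$. The condition then holds for every $t<1/2$. □

*Proof of Proposition 5.1.* The matrix $\Omega(P)^{\langle a\rangle}$ is block diagonal, and each new block has singular value $k^{1-a}$. The indicator matrix of the original support has norm at most $k-1$. By (7), the original block has norm at most $(k-1)^{1-a}$. The top $m$ singular vectors therefore come from the new blocks. □
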